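# On the frequency of convergence and of cycles in a process of successive differential corrections with large errors of observation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $f_i(a_1,\dots,a_k)=y_i$ $(i=1,\dots,n)$ be analytic equations of full rank, solved by undamped least squares corrections (the Gauss–Newton method). Let the errors of the $y_i$ be random, of scale $\sigma$, with a continuous, positive and decaying density. Call a local minimum of the sum of squares *confined* if the iterates begun near it never leave a given box. We ask how often the process converges at such a minimum.

Suppose that only one parameter is nonlinear, that the tangent space depends on it alone, and that a third-order independence condition holds. Then the answer as $\sigma\to\infty$ depends neither on the equations nor on the density. In the ratio of expected numbers, $4/9$ of the confined minima attract the process, $2/9$ lead it to a cycle of period two, and every other period has a universal positive share.

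For general analytic equations and large $\sigma$, attracting cycles of each period near a generic point have a probability at least a fixed multiple of that of an attracting fixed point, unless the model lies in its second osculating space. The exception cannot occur when more than $k(k+3)/2$ of the $f_i$ are linearly independent modulo constants, and this number is sharp for the local statement. The fitting of an ellipse serves as an example.

## 1.- Introduction.

Let $F=(f_1,\dots,f_n)$ be real analytic on a connected open set $\mathcal D\subset\mathbb R^k$, and let $M=DF$ have rank $k$ everywhere. Given the observations $B=(y_1,\dots,y_n)$, one seeks a minimum of $S^2=|B-F(A)|^2$ by the iteration $A_r=\Phi(A_{r-1})$, where

$$\Phi(A)=\Phi_B(A)=A+N^{-1}M^T\,(B-F(A)),\qquad N=M^TM. \tag{1.1}$$

ZADUNAISKY and PEREYRA (1965) calculated the derivative of $\Phi$. At a fixed point $A$ the residual $\rho=B-F(A)$ is orthogonal to the columns of $M$, and their formula reduces to

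$$D\Phi(A)=K(A,\rho)=N^{-1}\langle\rho,D^2F\rangle,\qquad \langle\rho,D^2F\rangle=\sum_i\rho_i\,D^2f_i. \tag{1.2}$$

They concluded that the errors of observation bear on the convergence, but expressly left aside the distribution of those errors.

Their analysis rests on the contraction theorem, which supplies two things at once: the iterates stay in a sphere, and they converge. A computation which does not run away suggests only the first. We ask: **if the errors are random and the iterates stay confined, how often do they converge?**

We take

$$B=B_0+\sigma Z, \tag{1.3}$$

where $B_0$ is fixed and $Z$ has a continuous positive density $\varphi(z)\le C(1+|z|)^{-n}$. Every nondegenerate normal law is admitted. For small residuals (1.2) is small and the fixed point attracts, so we study the limit $\sigma\to\infty$.

In section 4 we show that the limiting proportion is $4/9$ for a class of equations with one nonlinear parameter. The class contains the one-parameter models with $F',F'',F'''$ independent, exponential decay, and the ellipse of Zadunaisky and Pereyra. We also find the share of the cycles of each period.

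Before this, in section 3, we treat arbitrary $k$ and $F$. We decide exactly when the observations can produce attracting cycles of every period in every neighbourhood of a generic point, and we show that such cycles are then, up to a constant factor, at least as probable as an attracting fixed point.

The eigenvalues of (1.2) are known to be products of curvatures by the residual (RAMSIN and WEDIN (1977)). Earlier failures of the process concern particular problems, such as the one constructed by MASCARENHAS (2014) for the method with line search. For gradient descent, MENG et al. (2024) construct logistic regression data with stable cycles of any period. CHEN et al. (2023) and HOFMANN (2026) reduce special models to one-dimensional maps governed by the step size.

The quadratic family was found inside Newton's method by CURRY, GARNETT and SULLIVAN (1983), and its ubiquity in holomorphic families was explained by DOUADY and HUBBARD (1985) and McMULLEN (2000). Rescaling to that family is also a standard device in real dynamics (PALIS and TAKENS (1993)). We borrow this idea. The new points are that the observations alone produce the family for a prescribed $F$, and that they induce on it a definite probability law. We have not found either in the literature.

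Our results concern local minima in a fixed box, and rare events: the expected number of confined minima in section 4 is of order $\sigma^{-k-1}$. The exact proportions are proved only for the class of that section.

## 2.- Some auxiliary results.

A *box* is a product of nondegenerate compact intervals contained in $\mathcal D$. *Period* means exact period. A cycle of period $p$ is *attracting* if the derivative of $\Phi^p$ at its points has spectral radius less than 1.

### 2.1 Osculating spaces.

Let $O_j(A)\subset\mathbb R^n$ be the span of the partial derivatives of $F$ at $A$ of orders $1,\dots,j$. Let $m$ and $m_3$ be the largest dimensions of $O_2$ and $O_3$ on $\mathcal D$, so that $m\le k(k+3)/2$. A point is *regular* if both are attained there. By analyticity the regular points form an open dense set.

The vectors $B$ for which $A$ is a fixed point can be written uniquely as

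$$B=F(A)+v+\sigma w,\qquad v\in O_2\cap O_1^\perp,\quad w\in O_2^\perp. \tag{2.1}$$

The matrix (1.2) then equals $K(A,v)$. It is self-adjoint for the inner product defined by $N$, so it is diagonalizable with real eigenvalues. The linear map $v\mapsto K(A,v)$ is injective. Hence, on a box where $\dim O_2=m$, a bound on the spectral radius of $K$ gives a bound on $|v|$.

The Hessian of $S^2/2$ at the fixed point is $N(I-K)$. By a *minimum* we mean a fixed point where this Hessian is positive definite.

### 2.2 Lemma.

*With $B$ as in (2.1), put $\psi_\sigma(x)=\sigma\,[\Phi_B(A+x/\sigma)-A]$. As $\sigma\to\infty$, $\psi_\sigma$ converges in $C^1$ on bounded sets to*

$$\psi(x)=Kx+\tfrac12T(x,x),\qquad T(x,x)=N^{-1}\langle w,D^3F(x,x,\cdot)\rangle. \tag{2.2}$$

*The convergence is uniform for $A$ in a box and $v,w$ bounded.*

*Proof.* For $h=x/\sigma$, Taylor's formula gives

$$M(A+h)^Tv=\langle v,D^2F\rangle h+O(|h|^2),$$
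$$M(A+h)^T\sigma w=\tfrac\sigma2\langle w,D^3F(h,h,\cdot)\rangle+O(\sigma|h|^3),$$
$$M(A+h)^T(F(A)-F(A+h))=-Nh+O(|h|^2).$$

Adding these and multiplying by $\sigma N(A+h)^{-1}$, we get $\psi_\sigma=\psi+O(1/\sigma)$. The same estimates hold for bounded complex $x$, and Cauchy's inequalities give the convergence of the derivatives. ∎

### 2.3 Counting formula.

Let $U$ be a box on which $\dim O_2=m$. Let $Y$ be the number of fixed points $A\in U$ such that $(A,B)$ has a given Borel property $\mathcal P$. Then

$$\sigma^m\,\mathbf E Y=\int_U\!\int\!\!\int 1_{\mathcal P}\,\big|\det(I-K(A,v))\big|\;\varphi\Big(w+\frac{F(A)+v-B_0}{\sigma}\Big)\sqrt{\det N}\;dw\,dv\,dA. \tag{2.3}$$

Indeed, consider the map $(A,\rho)\mapsto F(A)+\rho$ on the normal bundle. Its differential is the identity on the normal space, and its tangential block is $M(I-K)$. Its Jacobian is therefore $\sqrt{\det N}\,|\det(I-K)|$. The area formula and the substitution $\rho=v+\sigma w$ give (2.3). This is a formula of Kac–Rice type; for its use in least squares compare PÁZMAN (1984).

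If $\mathcal P$ forces $v$ to be bounded, then for $\sigma\ge1$ the integrand is dominated by $C(1+|w|)^{-n}$ on a bounded set of $v$. This is integrable, since $w$ ranges over a space of dimension $n-m<n$.

### 2.4 Lemma (an inequality of Markov type).

*Let $W$ be a finite-dimensional space of functions analytic near a compact interval $\Theta$. There is a constant $C$ such that, for every $\beta\in W$ and every interval $J\subset\Theta$ of length $\ell$,*

$$\ell\max_J|\beta'|+\ell^2\max_J|\beta''|\le C\max_J|\beta|.$$

*Proof.* Fix a norm on $W$. By compactness there are $d\ge2$ and $\delta>0$ such that $\max_{j\le d}|\beta^{(j)}(\theta)|\ge\delta\|\beta\|$ for all $\beta\in W$ and $\theta\in\Theta$.

Let $J=[\theta,\theta+\ell]$ with $\ell\le1$. The function $t\mapsto\beta(\theta+\ell t)$ is the sum of a polynomial of degree at most $d$ and a remainder. The polynomial has a coefficient of modulus at least $\delta\ell^d\|\beta\|/d!$, and the remainder has $C^2[0,1]$ norm $O(\ell^{d+1}\|\beta\|)$. All norms on such polynomials are equivalent, so the inequality holds for $\ell$ up to some $\ell_0$. A longer interval is covered by subintervals of length $\ell_0$. ∎

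### 2.5 Properties of the quadratic family.

For $\lambda<1$ let $q(y)=\lambda y+y^2$. The translation $z=y+\lambda/2$ turns $q$ into $Q_c(z)=z^2+c$, where

$$c=\lambda/2-\lambda^2/4,\qquad (1-\lambda)\,d\lambda=2\,dc. \tag{2.4}$$

The range $-2<\lambda<1$ corresponds to $-2<c<1/4$. Let $H_p$ be the open set of those $c$ in this range for which $Q_c$ has an attracting cycle of period $p$, and let $|H_p|$ be its length. In particular $H_1=(-\frac34,\frac14)$ and $H_2=(-\frac54,-\frac34)$.

**1)** *If $-2<\lambda<1$ and $\varepsilon>0$ is small, $q$ maps $[-1+\varepsilon,\,1-\lambda-\varepsilon]$ into its interior.*

The maximum of $q$ on this interval is $(1-\varepsilon)(1-\lambda-\varepsilon)$, and the minimum is $-\lambda^2/4>-1$.

**2)** *If $\lambda<-2$, no nondegenerate compact interval containing $0$ is mapped into itself.*

Orbits which leave $[-1,1-\lambda]$ tend to infinity, and the critical value is less than $-1$. So $q$ would be decreasing on such an interval, whose right end $b$ would be positive. Then $q^2$ maps $[0,b]$ increasingly into itself, with slope $\lambda^2>1$ at $0$. This yields a cycle of period two with positive multiplier. But the only cycle of period two has multiplier $4+2\lambda-\lambda^2<0$.

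**3)** *For $-2<\lambda<1$, $q$ has at most one attracting cycle. If there is one, its basin is dense in $[-1,1-\lambda]$.*

This is classical; see DE MELO and VAN STRIEN (1993), ch. II and III.

**4)** *For each $p$, there are only finitely many $\lambda$ for which $q^p$ has a fixed point of multiplier $\pm1$.*

The resultants of $Q_c^p(z)-z$ and $(Q_c^p)'(z)\mp1$ are polynomials in $c$. They do not vanish at $c=0$, where the multipliers are $0$ and $2^p$.

**5)** *For each $p$ there is $c_p\in(-2,0]$ for which $0$ has period $p$ under $Q_{c_p}$. In particular $|H_p|>0$.*

Let $c_p$ be the least zero of $Q_c^p(0)$ in $[-2,0]$, so that $c_1=0$ and $c_2=-1$. For $p\ge2$, $Q_c^{p+1}(0)$ equals $2$ at $c=-2$ and is negative at $c=c_p$. Hence $c_{p+1}$ exists and is less than $c_p$. Since the sequence decreases strictly, the periods are exact.

## 3.- Cycles of the process of successive differential corrections.

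### 3.1 Theorem.

*(a) Suppose $m_3>m$, and let $U$ be any box of regular points. For each $p\ge1$ there is $\delta_p>0$ such that, for all large $\sigma$,*

$$\mathbf P(U\text{ contains an attracting cycle of period }p)\ge\delta_p\,\sigma^{-m},$$

*while*

$$\mathbf P(U\text{ contains an attracting fixed point})\le C\,\sigma^{-m}.$$

*(b) Suppose $m_3=m$. Then $F(\mathcal D)$ lies in an affine space of dimension $m$. For each $p\ge3$, every regular point has a neighbourhood which contains no attracting cycle of period $p$, whatever $B$ may be.*

*Proof of (a).* At an attracting fixed point $v$ is bounded, so the upper bound follows from 2.3.

For the lower bound we first exhibit one limit map (2.2) with the required cycle. Take $A_0$ interior to $U$. Since $O_3\ne O_2$, there is $w_0\perp O_2(A_0)$ for which the cubic form $\langle w_0,D^3F(x,x,x)\rangle$ is not zero. Let $u$ maximize this form on the ellipsoid $x^TNx=1$, and scale $w_0$ so that the maximum is $2$. Lagrange's condition reads $T(u,u)=2u$. Hence the map

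$$\Psi(x)=cu+\tfrac12T(x,x)$$

satisfies $\Psi(zu)=(z^2+c)u$ and $D\Psi(0)=0$. For $c=c_p$ the origin has period $p$, and its cycle is attracting in all of $\mathbb R^k$. This cycle persists for $c$ near $c_p$.

The point $z_*u$, with $z_*=\frac12(1+\sqrt{1-4c})$, is fixed by $\Psi$, and the derivative there is $K_0=z_*T(u,\cdot)$. Choose $c$ near $c_p$ so that $1$ is not an eigenvalue of $K_0$. Moving the origin to $z_*u$ turns $\Psi$ into $K_0x+\frac12T(x,x)$.

We check that $K_0$ is produced by some residual. Let $w(A)$ be the projection of $w_0$ on $O_2(A)^\perp$, and let $w'$ be its derivative at $A_0$ in the direction $u$. Differentiating the identities $\langle w,DF\rangle=0$ and $\langle w,D^2F\rangle=0$, we find

$$w'\perp O_1,\qquad \langle w',D^2F\rangle=-\langle w_0,D^3F(u,\cdot,\cdot)\rangle.$$

So the projection $v_0$ of $-z_*w'$ on $O_2$ is orthogonal to $O_1$, and $K(A_0,v_0)=K_0$.

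By Lemma 2.2 there is a neighbourhood of $(A_0,v_0,w_0)$, independent of $\sigma$, with two properties. On it $|\det(I-K)|$ is bounded away from zero. Moreover, for large $\sigma$, the map $\Phi_B$ given by (2.1) has an attracting cycle of period $p$ in $U$. Let $Y$ count the fixed points whose triple $(A,v,w)$ lies in this neighbourhood. Since $\varphi$ is continuous and positive, (2.3) gives $\mathbf EY\ge\delta\sigma^{-m}$ with $\delta>0$.

Finally, $Y$ is bounded independently of $B$. The fixed points counted are isolated solutions in $U$ of $M^T(B'-sF)=0$, where $(B',s)$ is the unit vector proportional to $(B,1)$. By the theorem of GABRIELOV (1968), the fibres of a projection of a compact semianalytic set have a uniformly bounded number of connected components. Thus $Y\le Y_{\max}$, and $\mathbf P(Y\ge1)\ge\mathbf EY/Y_{\max}$. ∎

*Proof of (b).* Near a regular point $A_0$ the spaces $O_2(A)$ form a bundle closed under differentiation, so they all equal a fixed space $L$. By analyticity, $F(\mathcal D)\subset F(A_0)+L$. The component of $B-F(A_0)$ orthogonal to $L$ does not enter (1.1), and we take it to be zero.

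Suppose that a sequence of vectors $B$ has attracting cycles of period $p$ which shrink to $A_0$. Write

$$B-F(A_0)=M(A_0)b+v,\qquad v\in L\cap O_1(A_0)^\perp,\qquad R=|B-F(A_0)|.$$

With $G=N^{-1}M^T$ we have

$$\Phi_B(A)=\Phi_{F(A_0)}(A)+G(A)\,(B-F(A_0)).$$

Evaluating at a point of the cycle gives $b=o(1+R)$. Differentiating, and using $D\Phi_{F(A_0)}(A_0)=0$, we obtain

$$D\Phi_B=K(A_0,v)+o(1+R) \tag{3.1}$$

uniformly on the convex hull of the cycle.

If $R\to\infty$ along a subsequence, then along a further subsequence $R^{-p}D\Phi_B^p$ tends to the $p$-th power of a nonzero diagonalizable matrix. The cycles would then not be attracting. So $R$ is bounded, and we may assume that (3.1) tends to a matrix $K$ which is diagonalizable with real eigenvalues.

Let $A_j$ be the successive points of the cycle, and put $d_j=A_{j+2}-A_j$. These vectors are not zero because $p\ge3$, and $d_{j+1}=(K+o(1))d_j$. Dividing by $\max|d_j|$ and passing to a subsequence, we obtain vectors $e_j$, not all zero, with $e_{j+1}=Ke_j$ and $e_{j+p}=e_j$.

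The only real roots of unity are $\pm1$, so $e_{j+2}=e_j$. But $\sum_{i=0}^{p-1}d_{j+2i}=A_{j+2p}-A_j=0$. Hence $p\,e_j=0$ for all $j$, a contradiction. ∎

### 3.2 Corollary.

*If more than $k(k+3)/2$ of the functions $f_i$ are linearly independent modulo constants, then (a) holds. The number $k(k+3)/2$ cannot be lowered, for any $k$.*

*Proof.* Under the hypothesis, $F(\mathcal D)$ lies in no affine space of dimension $m$, so (b) is excluded. The $k(k+3)/2$ functions $a_i$ and $a_ia_j$ $(i\le j)$ are independent modulo constants and fall under (b). ∎

For the six elements of an orbit, 28 independent equations of condition suffice.

## 4.- The proportion of convergent processes.

Write $A=(a,\theta)$ with $a=(a_1,\dots,a_{k-1})$, and consider

$$F(A)=g_0(\theta)+\sum_{j=1}^{k-1}a_j\,g_j(\theta) \tag{4.1}$$

on a box $U$. We assume that, at every point of $U$:

i) $g_j'(\theta)\in O_1(A)$ for $j=1,\dots,k-1$;

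ii) the $k+2$ vectors $g_1,\dots,g_{k-1},F_\theta,F_{\theta\theta},F_{\theta\theta\theta}$ are linearly independent.

Condition i) says that the tangent space $O_1$ depends on $\theta$ only. It is empty for $k=1$. It holds for $a_1g(\theta)$ with $a_1\ne0$, and it still holds if terms $a_jg_j$ with constant $g_j$ are added.

A minimum $A^*$ interior to $U$ is *confined* if it has a neighbourhood all of whose iterates remain in $U$. It *has period $p$* if, in addition, there are starting points arbitrarily close to $A^*$ whose iterates tend to an attracting cycle of period $p$. These are Borel properties.

Let $X$ be the number of confined minima, $X_p$ the number of those of period $p$, and $X_{\rm att}$ the number of those which are attracting fixed points.

### 4.1 Theorem.

*Under (1.3), i) and ii), there is a constant $\Lambda>0$, given by (4.6), such that as $\sigma\to\infty$*

$$\sigma^{k+1}\,\mathbf EX\to\tfrac92\Lambda,\qquad \sigma^{k+1}\,\mathbf EX_{\rm att}\to2\Lambda,\qquad \sigma^{k+1}\,\mathbf EX_p\to2|H_p|\,\Lambda.$$

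*Consequently, whatever $F$, $U$, $B_0$ and $\varphi$ may be within these hypotheses,*

$$\frac{\mathbf EX_{\rm att}}{\mathbf EX}\to\frac49,\qquad \frac{\mathbf EX_2}{\mathbf EX}\to\frac29,\qquad \frac{\mathbf EX_p}{\mathbf EX}\to\frac49\,|H_p|>0.$$

Lemma 2.2 describes the process only within a distance $O(1/\sigma)$ of the minimum. The main task is therefore to show that confinement to the whole box $U$ forces confinement on that small scale. The proof occupies 4.2 to 4.5.

### 4.2 Explicit form of the process.

Let $\nu(\theta)$ be an analytic unit vector in $O_1$, orthogonal to $g_1,\dots,g_{k-1}$. Write

$$F_\theta=\omega(A)\,\nu+\sum_j\chi_j(A)\,g_j,$$

where $\omega\ne0$ on $U$. Write the projection of $B-g_0$ on $O_1$ as $\beta(\theta)\nu+\sum_j\gamma_j(\theta)g_j$. Solving the normal equations, we find

$$\Phi(a,\theta)=\Big(\gamma(\theta)-\frac{\chi(A)\beta(\theta)}{\omega(A)},\;\;\theta+\frac{\beta(\theta)}{\omega(A)}\Big). \tag{4.2}$$

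The function $\beta=\langle B-g_0,\nu\rangle$ lies in a finite-dimensional space of analytic functions which does not depend on $B$.

By i), $F_{a_j\theta}\in O_1$ and $F_{\theta\theta}\equiv\omega\nu'$ modulo $O_1$. So $O_2=O_1+\mathbb R\nu'$. Differentiating again, $F_{a_j\theta\theta}\in O_2$ and $F_{\theta\theta\theta}\equiv\omega\nu''$ modulo $O_2$. Derivatives of $F$ involving two of the $a_j$ vanish. By ii), $m=k+1$ and $\nu''\notin O_2$.

Let $A^*=(a^*,\theta^*)$ be a fixed point, and write $B$ as in (2.1). Since $(N^{-1})_{kk}=\omega^{-2}$, the limit map (2.2) is

$$\psi(x)=(\lambda x_k+\tau x_k^2)\,u,\qquad \lambda=\frac{\langle v,\nu'\rangle}{\omega},\qquad \tau=\frac{\langle w,\nu''\rangle}{2\omega}. \tag{4.3}$$

Here $u$ is the last column of $\omega^2N^{-1}$, so that $u_k=1$. Thus $\det(I-K)=1-\lambda$, and $A^*$ is a minimum exactly when $\lambda<1$. For almost every $w$ we have $\tau\ne0$, and then $\psi$ acts on the coordinate $y=\tau x_k$ as the map $q$ of 2.5.

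Comparing with (4.2), and differentiating $\beta$ twice, we also have

$$\beta(\theta^*)=0,\qquad \lambda=1+\frac{\beta'(\theta^*)}{\omega(A^*)},\qquad \beta''(\theta^*)=2\omega(A^*)\tau\sigma+O(1). \tag{4.4}$$

### 4.3 The size of a confined region.

Suppose that $A^*$ is confined. Let $\Sigma$ be any ball about $A^*$ whose iterates remain in $U$, and let $\Omega_0$ be the closure of $\bigcup_{r\ge0}\Phi^r(\Sigma)$. Every $\Phi^r(\Sigma)$ is connected and contains $A^*$. So $\Omega_0$ is compact and connected, and $\Phi(\Omega_0)\subset\Omega_0\subset U$.

The projection of $\Omega_0$ on the $\theta$ axis is an interval $J$ of length $\ell>0$. By (4.2), $|\beta|\le\ell\max_U|\omega|$ on $J$. Lemma 2.4 and (4.4) give

$$|\lambda|\le C,\qquad \ell\,|\beta''(\theta^*)|\le C, \tag{4.5}$$

with $C$ independent of $B$, $A^*$ and $\Sigma$.

Now fix $(A^*,v,w)$ with $A^*$ interior to $U$, $\lambda<1$ and $\tau\ne0$, and let $\sigma$ be large. The constants below may depend on this triple, but not on $\sigma$ or $\Sigma$.

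By (4.4) and (4.5), $\ell=O(1/\sigma)$. We have $\gamma(\theta^*)=a^*$ and $\gamma''=O(\sigma)$. Also $\gamma'(\theta^*)=O(1)$, because the components of $\gamma'-\chi\beta'/\omega$ at $A^*$ are entries of $K$. Hence $\beta$ and $\gamma-a^*$ are both $O(1/\sigma)$ on $J$.

By (4.2), the set $\Omega=\Phi(\Omega_0)$ therefore lies within $O(1/\sigma)$ of $A^*$. It is compact and connected, it contains $A^*$, and $\Phi(\Omega)\subset\Omega$. Put

$$J_\sigma=\{\tau\sigma(\theta-\theta^*):(a,\theta)\in\Omega\}.$$

These intervals contain $0$ and are uniformly bounded.

*If $\lambda<-1$, there is $\delta>0$ such that, for large $\sigma$ and every $\Sigma$, $J_\sigma$ contains $[0,\delta]$ or $[-\delta,0]$.*

To see this, note first that $J_\sigma\ne\{0\}$, since $\lambda\ne0$. On $\Omega$, one step of the process multiplies $y=\tau\sigma(\theta-\theta^*)$ by the factor

$$1+\beta'(\xi)/\omega(A)=\lambda+O(|y|)+O(1/\sigma),$$

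where $\xi$ lies between $\theta^*$ and $\theta$. If $J_\sigma\subset[-\delta,\delta]$ with $\delta$ small, this factor exceeds $1$ in modulus. A point of $\Omega$ with the largest $|y|$ would then be mapped out of $\Omega$, which is impossible.

### 4.4 Behaviour for large errors.

Keep the triple fixed, and fix $p$. We exclude the values $\lambda=-2$ and $\lambda=-1$, and the finitely many values of property 4. We prove three statements for all large $\sigma$.

**(α)** *If $-2<\lambda<1$, then $A^*$ is confined.*

By property 1, if $R$ is large, $\psi$ maps the compact set

$$\{x:\ |x|\le R,\ \ -1+\varepsilon\le\tau x_k\le1-\lambda-\varepsilon\}$$

into its interior, which contains $0$. By Lemma 2.2 so does $\psi_\sigma$. In the original variables this set is a neighbourhood of $A^*$ contained in $U$.

**(β)** *If $\lambda<-2$, then $A^*$ is not confined.*

Otherwise, along a sequence $\sigma\to\infty$, the intervals $J_\sigma$ converge to a nondegenerate compact interval containing $0$. The sets $\sigma(\Omega-A^*)$ are uniformly bounded and are mapped into themselves by $\psi_\sigma$. By Lemma 2.2, $q$ maps the limit interval into itself. This contradicts property 2.

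**(γ)** *If $-2<\lambda<1$, then $A^*$ has period $p$ exactly when the number $c$ of (2.4) belongs to $H_p$.*

For $|\lambda|<1$ both $A^*$ and the fixed point $0$ of $q$ are attracting, and the statement follows from property 3. So let $\lambda<-1$.

Suppose that $A^*$ has period $p$ along a sequence $\sigma\to\infty$. The attracting cycles lie in $\Omega$, so after rescaling they are bounded. A subsequence converges to the orbit of a fixed point $x$ of $\psi^p$, with $|(q^p)'(\tau x_k)|\le1$. By our exclusion the inequality is strict.

Let $p'$ be the period of $x$, which divides $p$. For large $\sigma$, the map $\psi_\sigma^p$ has exactly one fixed point in a fixed small neighbourhood of $x$, and $\psi_\sigma^{p'}$ also has one there. These points coincide, so $p'=p$. Hence $c\in H_p$.

Conversely, let $c\in H_p$. The attracting cycle of $q$ gives one of $\psi$, which persists for $\psi_\sigma$. By property 3, choose $y_+\in(0,\delta)$ and $y_-\in(-\delta,0)$ in the basin of the cycle of $q$. The points $x_\pm=q(y_\pm)u/\tau$ have fixed neighbourhoods which lie in the basin of the cycle of $\psi_\sigma$ for all large $\sigma$.

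By 4.3, for every $\Sigma$ the bounded set $\sigma(\Omega-A^*)$ contains a point $x$ with $\tau x_k=y_+$ or $\tau x_k=y_-$. Then $\psi_\sigma(x)=x_\pm+o(1)$, uniformly in $\Sigma$. So $\Omega$ meets the basin. The basin is open, and $\Omega$ lies in the closure of the iterates of $\Sigma$. Hence $\Sigma$ itself meets the basin, however small it is.

### 4.5 End of the proof.

In (2.3) the variable $v$ is now one-dimensional, and $|d\lambda|=\kappa\,|dv|$. Here $\kappa(A)>0$ is the distance from $\nu'$ to $O_1$, divided by $|\omega|$; it is the nonzero principal curvature of the model.

By (4.5), confinement bounds $\lambda$, and therefore $v$. So dominated convergence applies to (2.3). By 4.4, the indicator of a confined minimum converges almost everywhere to that of $-2<\lambda<1$. Therefore

$$\sigma^{k+1}\,\mathbf EX\to\Lambda\int_{-2}^1(1-\lambda)\,d\lambda=\tfrac92\Lambda,$$

where

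$$\Lambda=\int_U\frac{\sqrt{\det N}}{\kappa}\Big(\int_{O_2^\perp}\varphi(w)\,dw\Big)dA. \tag{4.6}$$

For $X_{\rm att}$ the range of integration is $-1<\lambda<1$, which gives $2\Lambda$. For $X_p$ it is the set where $c\in H_p$, which gives $2|H_p|\Lambda$ by (2.4). ∎

### 4.6 Remarks.

The curvature of the model and the law of the errors enter only through $\Lambda$, which cancels in the proportions. The third derivative fixes the size of the confined region and nothing else. What remains is the family $z^2+c$, with $c$ uniformly distributed on $(-2,\frac14)$.

The third derivative in ii) is nevertheless essential. If $m_3=m$, Theorem 3.1(b) gives $X_3=0$ on small boxes about a regular point.

The convergence factor $\alpha^*$ of Zadunaisky and Pereyra, measured in the norm defined by $N$, equals $|\lambda|$. Since $(1-\lambda)+(1+\lambda)=2$, the same calculation shows that $\alpha^*$ is in the limit uniformly distributed on $(0,1)$ among the attracting minima.

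By JAKOBSON (1981), the values $c\in(-2,\frac14)$ with no attracting cycle have positive measure. So the shares $\frac49|H_p|$ add up to less than $1$. For every $P$, the limiting proportion of confined minima which have none of the periods $1,\dots,P$ exceeds a positive constant independent of $P$.

## 5.- Example.

Zadunaisky and Pereyra illustrate their analysis with the ellipse

$$f_i(a_1,a_2)=\frac{a_1}{a_2}\sqrt{a_2^2-x_i^2},\qquad a_1>0,\quad a_2>\max|x_i|.$$

This has the form $a_1g(\theta)$ with $\theta=a_2$, so i) holds. To check ii), put $s=a_2^{-2}$ and $z_i=x_i^2/(1-sx_i^2)$. The $j$-th derivative of $\sqrt{1-sx_i^2}$ with respect to $s$ is

$$C_j\sqrt{1-sx_i^2}\;z_i^{\,j},\qquad C_j\ne0.$$

By Vandermonde's determinant, the derivatives of orders $0,1,2,3$ are independent as soon as four of the $|x_i|$ are distinct. The change from $s$ to $a_2$ is triangular and preserves this independence.

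Theorems 3.1(a) and 4.1 therefore apply on every box. For standard normal $Z$,

$$\mathbf EX\sim\frac{9}{2(2\pi)^{3/2}\,\sigma^3}\int_U\frac{\sqrt{\det N}}{\kappa}\,dA.$$

The same verification applies to $a_1e^{-\theta x}$ and to $a_1x/(\theta+x)$, with $a_1,\theta>0$ and four distinct positive abscissae.

In these three models the law can also be read at a fixed size of the errors. Dividing $B$ and $a_1$ by $\varepsilon$ conjugates the process. So let $B$ have a fixed admissible density, for instance a normal one centred on the true curve, with any positive variance. Take the box $\varepsilon\le a_1\le2\varepsilon$, with $\theta$ in a fixed compact interval. This is the situation of Theorem 4.1 with $B_0=0$, $Z=B$ and $\sigma=1/\varepsilon$. Hence the same proportions hold, as $\varepsilon\to0$, among the confined minima of small amplitude.

The table gives the limiting proportions. The entries for period 3 use the known numerical end point of its window; the others are exact.

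| Confined minimum | Range of $c$ | Limiting proportion |
|---|---|---|
| attracting | $(-3/4,\ 1/4)$ | $4/9$ |
| of period 2 | $(-5/4,\ -3/4)$ | $2/9$ |
| neither of these | $(-2,\ -5/4)$ | $1/3$ |
| of period 3 (part of the preceding row) | $(-1.7685\ldots,\ -7/4)$ | $0.0082\ldots$ |
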